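# Multi-Label Active Mean Fields: Exact Connections with Chan–Vese and Rudin–Osher–Fatemi Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active Mean Fields (AMF) approximates the posterior of a binary segmentation by one Rudin–Osher–Fatemi (ROF) denoising of the log-likelihood ratio. Its authors left open whether the connections to the ROF and Chan–Vese models extend to more labels. We answer this question for any number $K$ of labels and arbitrary bounded log-likelihoods, on lattices and in the continuum. The label probabilities are exactly the exponentials of $K$ scalar ROF solutions that share one normalizing field. They can be computed to any prescribed accuracy with a number of ROF solves that depends on neither the resolution nor the regularization strength. If some label has probability above $1/2$ at every point, the most probable labeling is the global multiphase Chan–Vese optimum, and the constant $1/2$ is sharp. We also show that iteration cannot be avoided. For $K\ge3$, exact computation on $n$ pixels can require $\Omega(\log n/\log\log n)$ ROF solves, even when pixelwise operations are free. For ordered labels with exponential-family likelihoods, one solve still suffices.

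## 1. Introduction

A segmentation is more useful when it comes with a measure of its uncertainty. Niethammer, Pohl, Janoos and Wells [15] obtain one by approximating the posterior under a boundary-length prior with independent Bernoulli variables. Their central result is that the parameters of this approximation are
$$\theta=\sigma(\mathrm{ROF}(\psi)),\tag{1.1}$$
where $\psi$ is the log-likelihood ratio, $\sigma$ is the sigmoid, and ROF denotes total-variation denoising [19]. They also show that thresholding $\theta$ at $1/2$ gives the maximum a posteriori (MAP) labeling, i.e., the Chan–Vese segmentation [7].

This paper extends both results to any number of labels and identifies what is necessarily lost in the extension.

### 1.1. Motivations

Most segmentation tasks involve several objects, and spatially regularized label probabilities are also used as output layers of neural networks [4]. In [15], such tasks are handled by solving one binary problem per label and projecting onto the simplex. This procedure is not derived from the multi-label posterior. The conclusions of [15] ask whether a true multi-label mean-field model is still connected to the ROF and Chan–Vese models.

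### 1.2. Contributions

- We prove that the multi-label solution is $\theta_k=\exp\mathrm{ROF}(\psi_k-\mu)$ for a single normalizing field $\mu$ (Theorem 3.2). An explicit iteration reaches mean squared error $O(N^{-2/3})$ after $N$ rounds of ROF solves, uniformly in the resolution and the regularization strength (Theorem 4.1).
- We bound the discrepancy between exact and approximate probability ratios from both sides, for all labelings. This gives a sharp certificate of global Chan–Vese optimality (Theorem 3.1).
- We prove that for $K\ge3$ neither a vector-valued ROF model followed by a softmax nor a bounded number of scalar ROF solves can replace (1.1) (Theorem 4.2).
- We give a class of $K$-label models, containing the binary model, that one ROF solve handles exactly (Theorem 4.3).

### 1.3. Background

The closest binary result is that of Djolonga and Krause [9]. They reduce variational inference in any binary log-supermodular model to a minimum-norm-point problem and recover the MAP labeling by thresholding.

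The multi-label energy that we study is not new. Bae, Yuan and Tai [3] obtained it by smoothing a convex relaxation of the Potts model. Zhang, Djolonga and Krause [22] and Pansari, Russell and Kumar [17] use it on lattices to bound partition functions, and optimize it by conditional gradients. To our knowledge, neither its reduction to ROF problems nor the limits of such a reduction have been established.

Several results concern exact multi-label segmentations. Cai et al. [5] connect thresholded ROF solutions to a reweighted multiphase Chan–Vese model when the level sets have disjoint boundaries. Lee, Pacchiano and Jordan [13] prove that rounding an entropy-regularized linear program is exact if the program is tight, its optimum is unique and the entropy weight is small. Ravikumar, Agarwal and Wainwright [18] give certificates based on the consistency of edge pseudomarginals. Our certificate uses only the label probabilities, holds at the temperature of the posterior, and applies in the continuum.

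We rely on several known ideas. Subgradients of total variation are invariant under monotone changes of contrast [2, 6, 11]; see [20] for the logarithm in particular. Dualizing the constraint of one label per pixel is standard in MAP inference [16]. The identity in Theorem 3.2 combines these two ideas, and our iteration is an instance of Nesterov's method [14]. The lower bound uses Valiant's relation between rank and disjoint paths [21], the interleaved terminals of weak superconcentrators [10], and a classical property of inverses of tridiagonal matrices [12].

### 1.4. Multi-Label AMF Segmentation Approach

Without a prior, the posterior probability of label $k$ is $\exp(\psi_k-\mu)$, where $\psi_k$ is the log-likelihood and $\mu$ makes the probabilities sum to one. The length prior changes this rule in one place.

> **In summary,** denoise each field $\psi_k-\mu$ with a scalar ROF solver, exponentiate, and adjust $\mu$ until the results sum to one. The outcome is exactly the multi-label AMF solution.

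### 1.5. Structure of the Article

Section 2 derives the model and its optimality conditions. Section 3 connects it to the Chan–Vese and ROF models. Section 4 studies how many ROF solves are needed, and Section 5 concludes. The two longer proofs are in the appendices.

## 2. Multi-Label Active Mean Fields

We first follow the derivation of [15] with $K\ge2$ labels. We then give optimality conditions that require no smoothness of the solution.

### 2.1. Original Probability Model

A *lattice* is a finite set $\mathcal X$ of pixels with symmetric weights $w_{ij}\ge0$. On a lattice, $\int$ denotes summation, $|\mathcal X|$ is the number of pixels, and
$$J(u)=\sum_{\{i,j\}}w_{ij}|u(i)-u(j)|,\qquad \Delta=\max_i\sum_jw_{ij}.$$
Given an image $y$, let $\psi_k=\ln\big(p(y|k)/\sum_lp(y|l)\big)$ pixelwise. Our only assumption on the likelihood is that $\psi_k\ge-b$ for some finite $b$. Since $\sum_ke^{\psi_k}=1$, we have $b\ge\ln K$.

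A labeling $z:\mathcal X\to\{1,\dots,K\}$ has boundary length $\frac12\sum_kJ(1_{z=k})$. Give this length the weight $\lambda=2\alpha>0$ in the prior. The posterior is then $P(z|y)\propto e^{-E_{cv}(z)}$, where
$$E_{cv}(z)=-\int\psi_z+\alpha\sum_kJ(1_{z=k})$$
and $\psi_z(x)=\psi_{z(x)}(x)$. For Gaussian likelihoods, $E_{cv}$ is the multiphase Chan–Vese energy with fixed means.

### 2.2. Mean-Field and Plefka Approximations

Let $Q(z;\theta)=\prod_i\theta_{z(i)}(i)$, where $\theta_k\ge0$ and $\sum_k\theta_k=1$. We call such fields $\theta$ *admissible*. In the Kullback–Leibler divergence $\mathrm{KL}[Q\|P]$, Plefka's approximation replaces the expected length by the length functional of the expectation. Up to a constant, this gives
$$E(\theta)=\sum_k\int\theta_k(\ln\theta_k-\psi_k)+\alpha\sum_kJ(\theta_k).\tag{2.1}$$
For $K=2$ this is the energy of [15], again up to a constant. Adding the same function to all $\psi_k$ does not change the minimizer.

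### 2.3. Continuous Variant

In the *continuum*, $\mathcal X$ is a bounded open box in $\mathbb R^d$, $|\mathcal X|$ is its volume, and $J(u)=|Du|(\mathcal X)$ is the isotropic total variation. We keep the formulas for $E$ and $E_{cv}$. Statements apply to both settings unless we say otherwise, and pointwise relations hold almost everywhere.

The functional $J$ is a seminorm on
$$V=\{u\in L^\infty(\mathcal X):J(u)<\infty\}$$
and is lower semicontinuous in $L^1$. It satisfies the coarea formula and the submodular inequality [1]:
$$J(u)=\int_{\mathbb R}J(1_{u>t})\,dt,\qquad J(\max(u,v))+J(\min(u,v))\le J(u)+J(v).\tag{2.2}$$
By BV compactness and strict convexity, $E$ has a unique admissible minimizer. We call it the *AMF solution* and denote it by $\theta$. Comparison with a constant labeling gives $E(\theta)\le b|\mathcal X|$.

### 2.4. Optimality Conditions

We begin with a maximum principle.

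**Lemma 2.1.** *For $k\ne l$ we have $\theta_l\le M\theta_k$, where $M=\operatorname{ess\,sup}e^{\psi_l-\psi_k}$. In particular, $\theta_k\ge e^{-b}/K\ge e^{-2b}$.*

*Proof.* Put $g=(\theta_l-M\theta_k)_+$ and $t=1/(1+M)$. Replace $(\theta_k,\theta_l)$ by $(\theta_k+\tau g,\theta_l-\tau g)$, which is admissible for $0\le\tau\le t$. On $\{g>0\}$ and for $0<\tau<t$, the integrand in (2.1) has $\tau$-derivative
$$g\Big(\ln\frac{\theta_k+\tau g}{\theta_l-\tau g}+\psi_l-\psi_k\Big)<0.$$
Moreover,
$$\theta_k+tg=(1-tM)\theta_k+t\max(M\theta_k,\theta_l),\qquad \theta_l-tg=(1-t)\theta_l+t\min(M\theta_k,\theta_l).$$
By (2.2), the variations of these two functions sum to at most $J(\theta_k)+J(\theta_l)$. Minimality therefore forces $g=0$. Summing $\theta_l\le e^b\theta_k$ over $l$ gives the last claim. ∎

For $u\in V$, let $\partial(u)$ be the set of linear functionals $s$ on $V$ with
$$s(h)\le\alpha J(h)\ \text{ for all }h\in V,\qquad s(u)=\alpha J(u).$$
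We identify a bounded function $f$ with the functional $h\mapsto\int fh$.

The one-sided directional derivative $J'(u;h)$ is sublinear in $h$ and satisfies $J'(u;h)\le J(h)$ and $J'(u;-u)=-J(u)$. Hence, for linear $s$,
$$s\le\alpha J'(u;\cdot)\quad\Longrightarrow\quad s\in\partial(u).\tag{2.3}$$
The next lemma is the contrast invariance mentioned in Section 1.3.

**Lemma 2.2.** *If $g$ is nondecreasing and Lipschitz on an interval containing the range of $u\in V$, then $\partial(u)\subset\partial(g(u))$.*

*Proof.* By scaling, assume $0\le g'\le1$. The coarea formula gives $J(g(u))=\int g'(t)J(1_{u>t})\,dt$. The same formula with $1-g'$ holds for $u-g(u)$, so $J(g(u))+J(u-g(u))=J(u)$. For $s\in\partial(u)$, the inequalities $s(g(u))\le\alpha J(g(u))$ and $s(u-g(u))\le\alpha J(u-g(u))$ thus add up to an equality. Both must be equalities. ∎

Let $\mathcal C=\{\eta\in V^K:0\le\eta_k\le1\}$. For $\eta\in\mathcal C$ and a linear functional $\mu$ on $V$, define the Lagrangian
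$$\mathcal L(\eta,\mu)=|\mathcal X|+\sum_k\int\eta_k(\ln\eta_k-1-\psi_k)+\alpha\sum_kJ(\eta_k)+\mu\Big(\sum_k\eta_k-1\Big).$$
It equals $E(\eta)$ when $\eta$ is admissible.

**Proposition 2.3.** *An admissible field $\theta\in V^K$, bounded away from zero, is the AMF solution if and only if there is a linear functional $\mu$ on $V$ such that*
$$s_k:=\psi_k-\mu-\ln\theta_k\in\partial(\theta_k),\qquad k=1,\dots,K.\tag{2.4}$$
*In that case $\mathcal L(\eta,\mu)\ge E(\theta)$ for all $\eta\in\mathcal C$.*

*Proof.* Let $\theta$ be the AMF solution. For $h\in V^K$ define the sublinear functional
$$A(h)=\sum_k\Big(\int(\ln\theta_k-\psi_k)h_k+\alpha J'(\theta_k;h_k)\Big).$$
If $\sum_kh_k=0$, then $\theta+th$ is admissible for small $t>0$, and differentiating $E$ gives
$$A(h)\ge0.\tag{2.5}$$
Set $q(r)=\inf\{A(h):\sum_kh_k=r\}$ for $r\in V$. If $h$ has sum $r$ and $h'$ has sum $-r$, then $A(h)\ge-A(h')$ by (2.5). So $q$ is finite, and it is sublinear. The Hahn–Banach theorem gives a linear $\mu$ with $-\mu\le q$. Testing with $h$ having one nonzero component yields $s_k\le\alpha J'(\theta_k;\cdot)$, and (2.3) gives (2.4).

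Conversely, (2.4) implies
$$\mathcal L(\eta,\mu)\ge\sum_k\int\Big(\eta_k\ln\frac{\eta_k}{\theta_k}-\eta_k+\theta_k\Big)-\mu(1)\ge-\mu(1),$$
with equality throughout at $\eta=\theta$. ∎

## 3. Connections to Chan–Vese and ROF

Section 3.1 compares the AMF solution with the exact posterior and its mode. Section 3.2 expresses it through scalar ROF problems.

### 3.1. Connection to Chan–Vese

For a labeling $z$ of finite length, we measure the part of its boundary at which the probability of a label fails to drop on leaving that label's region. On a lattice, set
$$I(z)=\sum_k\ \sum_{i:\,z(i)=k}\ \sum_{j:\,z(j)\ne k}w_{ij}\,1\{\theta_k(i)\le\theta_k(j)\}.$$
In the continuum, set
$$I(z)=\sum_k\mathcal H^{d-1}\big(\{x\in\mathcal X\cap\partial^*\{z=k\}:\theta_k^{\rm in}(x)\le\theta_k^{\rm out}(x)\}\big),$$
where the superscripts denote the inner and outer traces on the reduced boundary.

**Theorem 3.1.**

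a) *For all labelings $z,z'$ of finite length,*
$$E_{cv}(z')-E_{cv}(z)\ge\int\ln\frac{\theta_z}{\theta_{z'}}-\lambda I(z).\tag{3.1}$$
*On a lattice, consequently,*
$$-\lambda I(z')\le\ln\frac{P(z'|y)}{P(z|y)}-\ln\frac{Q(z';\theta)}{Q(z;\theta)}\le\lambda I(z).$$

b) *Let $K\ge3$. If a labeling $z$ satisfies $\theta_z>1/2$ everywhere, it is the unique global minimizer of $E_{cv}$. This is false with any smaller constant in place of $1/2$, even if $z$ is the unique mode of $Q$.*

c) *On a lattice, every mode $z$ of $Q$ satisfies*
$$E_{cv}(z)-\min E_{cv}\le\lambda\Delta\cdot\#\{i:\max_k\theta_k(i)\le1/2\}.$$

For $K=2$ the mode is always optimal [15]. For $K\ge3$ some hypothesis is to be expected, because minimizing $E_{cv}$ contains the NP-hard multiterminal cut problem [8].

*Proof.* a) Let $Z\subset\mathcal X$ have finite perimeter and inner normal $\nu$, and let $u\in V$. Then $D1_Z=\nu\mathcal H^{d-1}$ on $\partial^*Z$, and the restriction of $Du$ to $\partial^*Z$ is $(u^{\rm in}-u^{\rm out})\nu\mathcal H^{d-1}$ [1, Theorems 3.59 and 3.77]. Hence
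$$J(u-t1_Z)-J(u)=\int_{\mathcal X\cap\partial^*Z}\big(|u^{\rm in}-u^{\rm out}-t|-|u^{\rm in}-u^{\rm out}|\big)\,d\mathcal H^{d-1}.$$
On a lattice the same identity holds with a weighted sum over the edges leaving $Z$. Dividing by $t$, letting $t\downarrow0$ and summing over the labels gives
$$\sum_kJ'(\theta_k;-1_{z=k})=-\sum_kJ(1_{z=k})+2I(z).$$
Now apply (2.5) to $h_k=1_{z'=k}-1_{z=k}$, and use
$$J'(\theta_k;h_k)\le J(1_{z'=k})+J'(\theta_k;-1_{z=k}).$$
The result is (3.1). Exchanging $z$ and $z'$ gives the two-sided bound.

b) Where $z\ne k$, another label has probability above $1/2$, and a third has probability at least $e^{-2b}$ by Lemma 2.1. Thus $\theta_k<1/2-e^{-2b}$ there, and $\{z=k\}=\{\theta_k>t\}$ for an interval of values $t$. By the coarea formula $z$ has finite length, and the gap gives $I(z)=0$. The right side of (3.1) is then positive unless $z'=z$.

For sharpness, take two pixels joined by an edge of weight one. For small $\varepsilon>0$ put
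$$\theta(1)=(\tfrac12-2\varepsilon,\ \tfrac12-3\varepsilon,\ 5\varepsilon),\qquad\theta(2)=(\tfrac12-\varepsilon,\ \tfrac12+\tfrac\varepsilon2,\ \tfrac\varepsilon2).$$
If $K>3$, divide the last entries equally among the labels $3,\dots,K$. Let $p=(1,1,-1,\dots,-1)$. Up to normalization, set $\psi(1)=\ln\theta(1)-\alpha p$ and $\psi(2)=\ln\theta(2)+\alpha p$. Then (2.4) holds with $s_k(h)=\alpha p_k(h(2)-h(1))$, so $\theta$ is the AMF solution. The mode of $Q$ is $(1,2)$. However, for small $\varepsilon$,
$$E_{cv}(1,2)-E_{cv}(2,2)=2\alpha-\ln\frac{1-4\varepsilon}{1-6\varepsilon}>0.$$

c) The integral in (3.1) is nonnegative for a mode $z$. If $z(j)\ne k$, then $\theta_k(j)\le1/2$. Hence a pixel $i$ with $\theta_{z(i)}(i)>1/2$ contributes nothing to $I(z)$, and every other pixel contributes at most $\Delta$. ∎

### 3.2. Connection between AMF and ROF Models

For a linear functional $f$ on $V$, let
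$$\mathrm{ROF}(f)=\operatorname*{arg\,min}_{u\in V}\ \tfrac12\int u^2-f(u)+\alpha J(u)$$
whenever the minimizer exists. It is then unique. For $f\in L^\infty$ it exists and is the usual minimizer of $\frac12\|u-f\|_2^2+\alpha J(u)$. On such data the map is nonexpansive in $L^2$.

Taking directional derivatives and using (2.3) proves the forward direction of
$$u=\mathrm{ROF}(f)\iff f-u\in\partial(u).\tag{3.2}$$
The reverse direction follows by bounding $\alpha J$ below by $f-u$.

**Theorem 3.2.** *There is a linear functional $\mu$ on $V$ such that the AMF solution is*
$$\boxed{\ \theta_k=\exp\big(\mathrm{ROF}(\psi_k-\mu)\big),\qquad k=1,\dots,K.\ }\tag{3.3}$$
*Conversely, if for some $\mu$ the right sides of (3.3) exist and sum to one, they form the AMF solution. On a lattice, every such $\mu$ is a function with $|\mu|\le\alpha\Delta$.*

*Proof.* Let $\theta_k\in V$ be bounded away from zero. Lemma 2.2, applied to $\ln$ and to $\exp$, gives $\partial(\theta_k)=\partial(\ln\theta_k)$. By (3.2), conditions (2.4) and (3.3) are therefore equivalent. Lemma 2.1 and Proposition 2.3 give the first two claims.

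On a lattice, $|s_k(i)|\le\alpha J(1_{\{i\}})\le\alpha\Delta$. Since $e^\mu=\sum_ke^{\psi_k-s_k}$ and $\sum_ke^{\psi_k}=1$, the bound on $\mu$ follows. ∎

The lattice identity also extends the theorem of [9] to multi-class log-supermodular models. Replace $\alpha\sum_kJ(\theta_k)$ by the Lovász extension $\mathcal J(\theta)$ of any normalized submodular function on the ground set $\mathcal X\times\{1,\dots,K\}$. The minimizer is positive because $t\ln t$ has infinite slope at zero. The multiplier rule then gives $(\psi_k-\mu-\ln\theta_k)_k\in\partial\mathcal J(\theta)$. This subdifferential depends only on the ordering of the entries of $\theta$ [2], so it equals $\partial\mathcal J(\ln\theta)$. Therefore
$$\ln\theta=\operatorname{prox}_{\mathcal J}\big((\psi_k-\mu)_k\big),$$
and the right side is a minimum-norm-point problem.

## 4. Additional Properties of Multi-Label AMF

We now count the ROF solves needed to approximate $\theta$ (Section 4.1) and to compute it exactly (Sections 4.2 and 4.3).

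### 4.1. Numerical Solution

In the continuum, Theorem 3.2 provides $\mu$ only as a functional. The following iteration nevertheless uses only ordinary ROF problems with bounded data. For $\mu\in L^\infty$ put
$$\eta_k(\mu)=\min\{1,\exp\mathrm{ROF}(\psi_k-\mu)\},\qquad G(\mu)=1-\sum_k\eta_k(\mu).$$
Starting from $\mu^0=\nu^0=0$, iterate
$$\xi^j=\frac{j\mu^j+2\nu^j}{j+2},\qquad\mu^{j+1}=\xi^j-\frac{G(\xi^j)}K,\qquad\nu^{j+1}=\nu^j-\frac{(j+1)G(\xi^j)}{2K}.\tag{4.1}$$
Each round consists of $K$ independent scalar ROF solves, and there is no parameter to tune.

**Theorem 4.1.** *For $N\ge1$ let $\mathrm{err}_N=|\mathcal X|^{-1}\sum_k\|\eta_k(\mu^N)-\theta_k\|_2^2$.*

a) *On every lattice, $\mathrm{err}_N\le4K\alpha^2\Delta^2N^{-2}$.*

b) *In the continuum, and on every rectangular grid in $\mathbb Z^d$ with unit nearest-neighbor weights,*
$$\mathrm{err}_N\le C_d\,Kb^2N^{-2/3},$$
*where $C_d$ depends only on $d$.*

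Refining a grid increases the effective value of $\alpha$, so bound a) deteriorates with the resolution. Bound b) involves neither $\alpha$ nor the size of the domain. The proof is in Appendix A.

### 4.2. No Closed Formula for Three or More Labels

One might hope to eliminate $\mu$ by coupling the channels of the ROF model, or by combining a few scalar solves. To rule out the second possibility, we allow very general combinations.

An *ROF program of length $m$* computes scalar fields $u^j=\mathrm{ROF}(f^j)$ for $j=1,\dots,m$, each with its own regularization weight, where
$$f^j(i)=T_i^j\big(\psi(i),u^1(i),\dots,u^{j-1}(i)\big).$$
Its output at pixel $i$ is $T_i(\psi(i),u^1(i),\dots,u^m(i))$.

The pixel maps may be any *piecewise $C^1$* functions. By this we mean that the domain is a countable union of closed sets, on each of which the map agrees with a $C^1$ function defined on a neighborhood. Arithmetic, $\exp$, $\ln$, thresholding and simplex projection all qualify. Since normalization is a smooth pixelwise operation, we let $\psi$ be unnormalized here.

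**Theorem 4.2.** *Let $K\ge3$ and $\alpha>0$, and let $\mathcal X$ be a path of $n\ge3$ pixels with unit weights.*

a) *There is no proper, lower semicontinuous, convex function $R$ on $\mathbb R^{nK}$ such that*
$$\theta=\operatorname{softmax}\Big(\operatorname*{arg\,min}_\phi\ \tfrac12\|\phi-\psi\|_2^2+R(\phi)\Big)$$
*for all $\psi$ with $\sum_k\psi_k=0$.*

b) *Every ROF program that outputs the AMF solution for all $\psi$ has length $m\ge1$ satisfying*
$$m(4+\log_2m)\ge\tfrac18\lfloor\log_2(n-1)\rfloor.$$

*Consequently, no finite ROF program with position-independent pixel maps computes the AMF solution in the continuum.*

For $K=2$, formula (1.1) is a program of length one for every $n$. The proof of Theorem 4.2 is in Appendix B.

### 4.3. Ordered Labels

One solve does suffice if the prior and the likelihood share an ordering of the labels. Fix $c_1<\dots<c_K$ and replace the length penalty by $\alpha J(c_z)$. By the coarea formula, the corresponding regularizer in (2.1) is
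$$\alpha\sum_{k<K}(c_{k+1}-c_k)J(F_k(\theta)),\qquad F_k(\theta)=\sum_{l>k}\theta_l.\tag{4.2}$$

**Theorem 4.3.** *Suppose that $\psi_k=c_kf-a_k$ up to a function common to all labels, with $f\in L^\infty$ and constants $a_k$. Let $u=\mathrm{ROF}(f)$. Then the AMF solution for the regularizer (4.2) is*
$$\theta_k=\frac{e^{c_ku-a_k}}{\sum_le^{c_lu-a_l}}.$$
*Moreover, choosing the smallest most probable label at each point minimizes $-\int\psi_z+\alpha J(c_z)$.*

Gaussian classes with means $c_k$ and a common variance satisfy the hypothesis. So does every binary model, with $c=(0,1)$, which recovers (1.1). The last assertion is the known quantization property of ROF [6]. The new part is the formula for the probabilities.

*Proof.* Let $s=f-u\in\partial(u)$, and define $\theta$ by the displayed formula. As a function of $u$, $F_k(\theta)$ has the bounded nonnegative derivative $\sum_{l'\le k<l}\theta_l\theta_{l'}(c_l-c_{l'})$. Hence $s\in\partial(F_k(\theta))$ for all $k$, by Lemma 2.2.

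Since $s(1)=0$, the regularizer of any admissible $\eta$ is at least $s(\sum_kc_k\eta_k)$, with equality at $\theta$. Up to a constant, the energy of $\eta$ is therefore at least
$$\sum_k\int\eta_k(\ln\eta_k-c_ku+a_k),$$
with equality at $\theta$. This lower bound is uniquely minimized by $\theta$.

Let $z$ be the labeling in the statement. Then $c_z$ is a nondecreasing step function of $u$, hence a bounded pointwise limit of nondecreasing Lipschitz functions of $u$. Since $s\in L^\infty$, Lemma 2.2 and lower semicontinuity give $\alpha J(c_z)=s(c_z)$. Up to a constant, any labeling $z'$ has energy at least $-\int(c_{z'}u-a_{z'})$. The labeling $z$ attains this bound and minimizes it pointwise. ∎

## 5. Conclusions

The connections of AMF to the ROF and Chan–Vese models extend to any number of labels. The sigmoid is replaced by a normalizing field, which can be approximated with a resolution-independent number of ROF solves. Exact computation with a bounded number of solves is impossible once $K\ge3$. The mode remains globally optimal whenever every point has a majority label.

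These results concern the AMF approximation, and we do not claim that $\theta$ is close to the exact posterior marginals. We also do not know whether $\mu$ can always be chosen in $L^2$ in the continuum, or whether the exponent $2/3$ is optimal.

## Appendix A. Convergence of the ROF Iteration

We prove Theorem 4.1. Unmarked norms and inner products are those of $L^2$.

**The dual function.** For $\mu\in L^\infty$ let $D(\mu)=-\inf_{\eta\in\mathcal C}\mathcal L(\eta,\mu)$ and $u_k=\mathrm{ROF}(\psi_k-\mu)$. By (3.2) and Lemma 2.2, $\psi_k-\mu-u_k\in\partial(\eta_k(\mu))$. Thus
$$\mathcal L(\eta,\mu)\ge|\mathcal X|-\int\mu+\sum_k\int\eta_k(\ln\eta_k-1-u_k),$$
with equality at $\eta(\mu)$. The function $t\mapsto t(\ln t-1-u)$ is $1$-strongly convex on $[0,1]$, with minimizer $\min\{1,e^u\}$. Hence $\eta(\mu)$ attains the infimum, and taking $\eta=\theta$ gives
$$\tfrac12\sum_k\|\eta_k(\mu)-\theta_k\|^2\le D(\mu)+E(\theta).\tag{A.1}$$

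The function $D$ is a supremum of affine functions, and $G(\mu)$ is a subgradient at $\mu$. Both ROF and $u\mapsto\min\{1,e^u\}$ are nonexpansive, so $G$ is $K$-Lipschitz. Integrating along segments gives
$$0\le D(\mu')-D(\mu)-\langle G(\mu),\mu'-\mu\rangle\le\tfrac K2\|\mu'-\mu\|^2.\tag{A.2}$$

**The accelerated estimate.** We include the standard argument because $D$ may have no minimizer in $L^\infty$. Fix any $\bar\mu\in L^\infty$. Put $\delta_j=D(\mu^j)-D(\bar\mu)$, $r_j=\|\nu^j-\bar\mu\|^2$ and $g=G(\xi^j)$. By (A.2),
$$\delta_{j+1}\le D(\xi^j)-D(\bar\mu)-\frac{\|g\|^2}{2K}\le\frac j{j+2}\delta_j+\frac2{j+2}\langle g,\nu^j-\bar\mu\rangle-\frac{\|g\|^2}{2K}.$$
The update of $\nu^j$ in (4.1) gives
$$\langle g,\nu^j-\bar\mu\rangle=\frac K{j+1}(r_j-r_{j+1})+\frac{j+1}{4K}\|g\|^2.$$
Substituting, we obtain $(j+1)(j+2)\delta_{j+1}\le j(j+1)\delta_j+2K(r_j-r_{j+1})$. Summing over $j<N$ and using (A.1) yields
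$$\tfrac12|\mathcal X|\,\mathrm{err}_N\le D(\bar\mu)+E(\theta)+\frac{2K\|\bar\mu\|^2}{N^2}.\tag{A.3}$$

**Proof of a).** Let $\bar\mu$ be the multiplier of Theorem 3.2. Then $D(\bar\mu)=-E(\theta)$ by Proposition 2.3, and $|\bar\mu|\le\alpha\Delta$. Apply (A.3).

**Proof of b).** We construct a bounded approximate multiplier by smoothing the exact one. For every $\varepsilon>0$ there is a linear averaging operator $M:V\to V$ that preserves constants and integrals and satisfies
$$J(Mv)\le J(v),\qquad\|Mv-v\|_1\le\varepsilon J(v),\qquad J(Mv)\le\frac c\varepsilon\|v\|_1,\tag{A.4}$$
with $c=2d^{3/2}$.

To construct $M$, extend $v$ periodically by even reflections, duplicating the boundary pixels on a grid. Then average over a centered cube of side $a$, where $a=2\varepsilon/\sqrt d$ in the continuum and $a=2\lfloor\varepsilon\rfloor+1\ge\varepsilon$ on a grid. The averaged function has the same reflection symmetries, and reflection creates no variation across the faces. It therefore suffices to check (A.4) over one period.

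The first inequality follows from convexity and translation invariance. The second holds because translation by $h$ moves $v$ in $L^1$ by at most $|h|_2J(v)$ in the continuum and $|h|_\infty J(v)$ on a grid. The third holds because the kernel has total variation $2d/a$.

Let $0<t\le1$ and $\varepsilon=\alpha t/b$, and let $\mu$ satisfy (2.4). By Lemma 2.1, $|\psi_1-\ln\theta_1|\le2b$. Hence
$$|\mu(Mh)|\le2b\|Mh\|_1+\alpha J(Mh)\le\frac{(2+c)b}t\|h\|_1.$$
Since $V$ is dense in $L^1$, the functional $\mu\circ M$ is represented by a function bounded by $(2+c)b/t$.

Fix $\eta\in\mathcal C$ and write $\Sigma=\alpha\sum_kJ(\eta_k)$. By Jensen's inequality, averaging does not increase $\int\eta_k\ln\eta_k$. Together with (A.4) and Proposition 2.3, this gives
$$\mathcal L(\eta,\mu\circ M)\ge\mathcal L(M\eta,\mu)-b\sum_k\|M\eta_k-\eta_k\|_1\ge E(\theta)-t\Sigma.$$
We also have $\mathcal L(\eta,0)\ge\Sigma$, because $\eta_k(\ln\eta_k-1-\psi_k)\ge-e^{\psi_k}$ and $\sum_ke^{\psi_k}=1$.

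Now take $\bar\mu=(1-t)\,\mu\circ M$. Since $\mathcal L$ is affine in its second argument,
$$\mathcal L(\eta,\bar\mu)\ge(1-t)\big(E(\theta)-t\Sigma\big)+t\Sigma\ge(1-t)E(\theta).$$
Thus $D(\bar\mu)+E(\theta)\le tb|\mathcal X|$, and (A.3) gives
$$\mathrm{err}_N\le2bt+\frac{4K(2+c)^2b^2}{t^2N^2}.$$
Choose $t=N^{-2/3}$. Since $Kb\ge2\ln2>1$, the claim holds with $C_d=2+4(2+c)^2$. ∎

## Appendix B. Lower Bound on the Number of ROF Solves

We prove Theorem 4.2. We first find data for which the Jacobian of the AMF solution has many nonsingular submatrices. We then show that a short program cannot produce such a Jacobian.

**An open set of data.** Edge $i$ joins pixels $i$ and $i+1$. Put $\kappa_i=1$ for odd $i$ and $\kappa_i=2$ for even $i$. Choose $\theta^\circ_1,\theta^\circ_2$ with values in $\{1/4,1/3\}$ so that, across edge $i$, component $\kappa_i$ is constant and the other changes. For $k\ge3$ set $\theta_k^\circ=(1-\theta_1^\circ-\theta_2^\circ)/(K-2)$. Then every component except $\kappa_i$ changes across edge $i$.

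Let $p_i\in\{-1,0,1\}^K$ be the sign vector of $\theta^\circ(i+1)-\theta^\circ(i)$, with $p_0=p_n=0$. Let $\Pi$ subtract the mean over the labels at each pixel, and let $e_k$ be the standard basis of $\mathbb R^K$. For $q\in\mathbb R^{n-1}$, with $q_0=q_n=0$, define
$$s^\circ(i)=\alpha(p_{i-1}-p_i),\qquad\psi^\circ=\Pi(\ln\theta^\circ+s^\circ),\qquad(Bq)(i)=q_{i-1}e_{\kappa_{i-1}}-q_ie_{\kappa_i}.$$
Consider the system
$$\theta=\operatorname{softmax}(\psi-s^\circ-Bq),\qquad B^\top\theta=0.\tag{B.1}$$
The second equation says that $\theta_{\kappa_i}$ is constant across edge $i$. The system holds at $(\psi,q,\theta)=(\psi^\circ,0,\theta^\circ)$.

Let $S$ be block diagonal with blocks $S_i=\operatorname{diag}\theta(i)-\theta(i)\theta(i)^\top$, and let $H=B^\top SB$. The number $v^\top S_iv$ is the variance of the entries of $v$ under $\theta(i)$. As $K\ge3$, the upper left $2\times2$ block of $S_i$ is therefore positive definite. Hence $H$ is positive definite. It is also tridiagonal, with $H_{i-1,i}=\theta_1(i)\theta_2(i)\ne0$.

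By the implicit function theorem, (B.1) has a smooth solution $q(\psi)$ on a neighborhood $U$ of $\psi^\circ$. Shrink $U$ so that $|q_i|<\alpha$ and all nonzero jumps of $\theta^\circ$ keep their signs. Summation by parts then shows that $(s^\circ+Bq)_k\in\partial(\theta_k)$ for every $k$. By Proposition 2.3, (B.1) gives the AMF solution on $U$. Differentiating, we obtain
$$\frac{\partial q}{\partial\psi}=H^{-1}B^\top S,\qquad W:=\frac{\partial\theta}{\partial\psi}=S-SBH^{-1}B^\top S.\tag{B.2}$$

**Proof of a).** Proximal maps are nonexpansive. If $R$ existed, the map
$$\psi\mapsto\Pi\ln\theta=\Pi(\psi-s^\circ-Bq(\psi))$$
would therefore be nonexpansive near $\psi^\circ$ in the range of $\Pi$. Its derivative there is $\mathrm{Id}-\Gamma$, where $\Gamma=\Pi BH^{-1}B^\top S$.

Since $S\Pi=\Pi S=S$, we have $\Gamma^2=\Gamma$. A projection of norm at most one is orthogonal, so $\Gamma$ would be symmetric. This would give $SB=\Gamma^\top SB=\Gamma SB$, so the range of $SB$ would lie in the range of $\Pi B$.

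Every vector in the range of $\Pi B$ sums to zero over the pixels. But the first column of $SB$ sums to
$$S_2e_1-S_1e_1=\theta_1(1)\big(\theta(1)-\theta(2)\big)\ne0,$$
a contradiction.

**Interlacing minors.** For each $y\le n-1$ choose $v_y\in\mathbb R^{nK}$ supported at pixel $y$, such that $S_yv_y(y)$ has entry $-1$ at label $\kappa_y$ and entry $0$ at label $3-\kappa_y$. This is possible because the $2\times2$ block above is invertible. Then $B^\top Sv_y$ is the $y$th unit vector, and (B.2) gives
$$v_x^\top Wv_y=-(H^{-1})_{xy}\qquad(x\ne y).$$
We claim that, at every point of $U$,
$$\operatorname{rank}\big(v_{x_a}^\top Wv_{y_{a'}}\big)_{a,a'=1}^r=r\quad\text{whenever}\quad1\le x_1<y_1<\dots<x_r<y_r\le n-1.\tag{B.3}$$

It suffices to show that $w\in\mathbb R^{n-1}$ is zero if it vanishes at all $x_a$ and $Hw$ is supported on the $y_a$. Set $y_0=0$ and $w_0=0$, and suppose that $w$ vanishes up to $y_{a-1}$. Strictly between $y_{a-1}$ and $x_a$, it solves $Hw=0$ with zero boundary values. Principal submatrices of $H$ are positive definite, so $w$ vanishes up to $x_a$.

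The off-diagonal entries of $H$ are nonzero, so the equations $(Hw)_i=0$ for $x_a\le i<y_a$ force $w$ to vanish up to $y_a$. By induction, $w$ vanishes up to $y_r$. Beyond $y_r$, positive definiteness applies again. This proves (B.3).

**Local structure of a program.** On a path, fix the signs of the differences between neighboring values of an ROF solution. Sum (3.2) over a maximal interval on which the solution is constant. Its value there is the mean of the input over that interval, plus a constant determined by the signs. By continuity, $\mathbb R^n$ is thus covered by finitely many closed sets, on each of which ROF averages over a fixed partition into intervals and adds fixed constants.

Suppose a program of length $m$ outputs $\theta$. Apply the Baire category theorem successively to each pixel map and each solve. We obtain a nonempty open subset of $U$ on which every pixel map is given by one $C^1$ formula and every solve by one partition. Fix $\psi$ in this subset.

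Call the intervals of these $m$ partitions *zones*, regarding intervals from different solves as distinct. The zones have total length $mn$. Each zone carries one scalar, which is a $C^1$ function of the data inside it and of the scalars of earlier zones that meet it.

A *chain* from $y$ to $x$ is a sequence of zones from strictly increasing solves, in which consecutive zones intersect, the first contains $y$ and the last contains $x$. For $x\ne y$, the chain rule expresses $v_x^\top Wv_y$ as a sum, over such chains, of products of partial derivatives.

Suppose a set of zones meets all chains from $\{y_a\}$ to $\{x_a\}$. Group the chains by the first zone of this set that they visit. Each group contributes a matrix of rank at most one to the matrix in (B.3), so the set has at least $r$ elements. By Menger's theorem, there are $r$ chains from $\{y_a\}$ to $\{x_a\}$, no two of which share a zone. In particular, $m\ge1$.

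**Proof of b).** Let $\ell\le(n-1)/2$ be a power of two, and put $r=\lfloor(n-1)/(2\ell)\rfloor$. Then $r\ge n/(4\ell)$. Take the interlacing points to be $\ell,2\ell,\dots,2r\ell$.

Each of the $r$ chains has at most $m$ zones, of total length at least $\ell$. Its zones shorter than $\ell/(2m)$ contribute at most $\ell/2$ to this length. Summing over the chains gives
$$\sum_{\text{zones }Z:\ |Z|\ge\ell/(2m)}\min(\ell,|Z|)\ \ge\ \frac{r\ell}2\ \ge\ \frac n8.$$

Now sum over the $\lfloor\log_2(n-1)\rfloor$ possible values of $\ell$. For a fixed zone $Z$, the values $\ell\le|Z|$ contribute at most $2|Z|$. There are at most $2+\log_2m$ values in $(|Z|,2m|Z|]$, and each contributes $|Z|$. Therefore
$$mn(4+\log_2m)\ge\frac n8\lfloor\log_2(n-1)\rfloor,$$
which is b).

**The continuum.** Take data that are constant on $n$ equal parallel slabs of the box. Replacing a function by its slab averages increases neither its total variation nor the convex data terms. Hence the ROF and AMF solutions are constant on the slabs and solve the path problems with rescaled weights. Position-independent pixel maps preserve this form. A program of length $m$ would thus satisfy b) for every $n$, which is impossible. ∎
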